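\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\B{\mathbb{B}}
\def\I{\mathrm{I}}
\def\one{\mathbf{1}}
\def\cx{\preceq_{\mathrm{cx}}}
\def\eps{\varepsilon}

\title{Central Limit Theorems and Cotype:\\ The Exact Sub-Gaussian Rate for Convex Functions in Every Normed Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study normalized sums of $n$ independent centered vectors in a separable Banach space. Each summand has the covariance of a Gaussian vector $Z$, and its linear functionals are sub-Gaussian relative to their variances, with a fixed constant $K\ge2$. We show that the worst-case error of the central limit theorem over convex $1$-Lipschitz functions, divided by $\E\|Z\|$, has exact order $\min\{1,\sqrt{\log(em)/n}\}$. Here $m$ is the largest dimension of a subspace that is $2$-isomorphic to $\ell_\infty^m$. Neither the dimension of the space nor the spectrum of the covariance enters. For all Lipschitz functions the same rate holds up to a logarithm. Thus the rate for convex functions is $n^{-1/2}$ in every space of finite cotype, and there is no uniform rate in any other space. Under the same assumptions, we prove a Koml\'os--Major--Tusn\'ady type approximation with error $O(\log^{5/2}n)$ in every space of finite cotype.
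\end{abstract}

\section{Description of the problem}

Let $X_1,\dots,X_n$ be independent random vectors in a separable real Banach space $(\B,\|\cdot\|)$, for instance $\R^d$ with an arbitrary norm. Let $Z\ne0$ be a centered Gaussian vector in $\B$, and put $S_n=n^{-1/2}\sum_{i=1}^nX_i$. The quantity of interest is
\[
\Delta_f=|\E f(S_n)-\E f(Z)|.
\]
Banerjee and Kuchibhotla \cite{BK} bound $\Delta_f$ for superpositions of ridge functions. Their bounds use only one-dimensional projections of the summands and have no explicit dependence on the dimension. The sequel \cite{Ku} states the wider aim: a bound for every Borel function that adapts to the intrinsic complexity of $f$. This raises two questions. How far beyond ridge functions can a hypothesis on projections reach? And what takes the place of the dimension?

We answer both for sub-Gaussian projections. Our standing assumption is that, for some $K\ge1$, all $i$ and all $a\in\B^*$,
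\begin{equation}\label{SG}\tag{SG}
\E a(X_i)=0,\qquad \E a(X_i)^2=\E a(Z)^2,\qquad \E e^{a(X_i)}\le\exp\{K^2\,\E a(Z)^2/2\}.
\end{equation}
The \emph{cube index} $m=m(\B)\in[1,\infty]$ is the supremum of the integers $k$ for which there are $x_1,\dots,x_k\in\B$ with
\begin{equation}\label{cube}
\max_j|t_j|\le\Big\|\sum_{j=1}^kt_jx_j\Big\|\le2\max_j|t_j|\qquad\text{for all }t\in\R^k.
\end{equation}
Set $\lambda=\log(em)$. The worst-case relative error in $\B$ is
\[
\rho_n(\B,K)=\sup\frac{\Delta_f}{\E\|Z\|},
\]
where the supremum runs over all $Z,X_1,\dots,X_n$ satisfying \eqref{SG} and all convex $1$-Lipschitz $f:\B\to\R$. Our main result is that, for each fixed $K\ge2$,
\[
\rho_n(\B,K)\asymp\min\big\{1,\sqrt{\lambda/n}\big\},
\]
with constants that depend only on $K$. This determines the rate in each individual space. In Hilbert space, in $L^1$ and for the nuclear norm, it is $n^{-1/2}$ whatever the dimension and the covariance. No smoothness of $f$ or of the norm is needed, and no assumption on type.

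Section~\ref{sec:lit} reviews earlier work and states the two recent results that we use. Section~\ref{sec:main} proves the exact rate, together with a coupling that covers non-convex functions at the price of a logarithm. Section~\ref{sec:app} treats expected norms, Borel functions and deep networks, and shows that sub-Gaussian tails are needed. Section~\ref{sec:kmt} proves the strong approximation and characterizes finite cotype. Section~\ref{sec:disc} lists what remains open.

\paragraph{Notation.} The letters $c,C$ denote positive absolute constants. For a random vector $Y$ we write $\|Y\|_p=(\E\|Y\|^p)^{1/p}$, and we put $w_p=\|Z\|_p$ and $w=w_1$. Recall that $w_p\le C\sqrt p\,w$. For this and other standard facts on Gaussian and Rademacher sums, see \cite{LT}. We write $Y\cx Y'$ if $\E\phi(Y)\le\E\phi(Y')$ for every convex $\phi$.

\section{Literature Survey}\label{sec:lit}

The classical bounds on $\Delta_f$ for Borel functions grow with the dimension \cite{BR}. For convex sets in $\R^d$, Ling \cite{Ling} recently obtained an absolute constant in the Berry--Esseen inequality. The Lyapunov ratio that it multiplies is still at least $d^{3/2}/\sqrt n$. For rectangles, sharp bounds logarithmic in $d$ are known \cite{CCKK}. Euclidean and Hilbertian transport bounds are given in \cite{Zhai,Bonis,EMZ,FSWW}, and couplings in $\ell_p$ norms in \cite{CMU}. In general Banach spaces, moment conditions on the norm lead to rates such as $n^{-1/6}$ under additional regularity assumptions \cite{PR}.

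The strong approximation of Koml\'os, Major and Tusn\'ady \cite{KMT} has error $O(\log n)$ on the line. Zaitsev's extension to $\R^d$ has constants polynomial in $d$ \cite{Za}. In Hilbert space, the rates in \cite{GZ} are powers of $n$ that depend on the covariance spectrum, and a further strong approximation appears in \cite{FSWW}. Most of these works assume less than \eqref{SG} about the tails, so our results do not contain them.

The closest earlier result for arbitrary norms is Talagrand's comparison theorem \cite{Ta87}. Under \eqref{SG} it gives $\E\|S_n\|\le CK\,\E\|Z\|$. This bound is one-sided and does not improve with $n$. We use two recent developments of it. In both, $G$ is a standard Gaussian vector in $\R^d$.

\begin{theorem}[van Handel {\cite[Theorem 1.1]{vH}}]\label{vH}
There is an absolute constant $c_0$ with the following property. If $X$ is a centered vector in $\R^d$ and $\mathbb P(|\langle\theta,X\rangle|>x)\le2e^{-x^2/2}$ for all unit vectors $\theta$ and all $x\ge0$, then $X\cx c_0G$.
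\end{theorem}

\begin{theorem}[Hua, Song and Tudose {\cite[Proposition 3.3]{HST}}]\label{HST}
Let $Y$ take finitely many values $y_j$ with probabilities $p_j>0$, and let $Y\cx(1-\eps)G$ for some $\eps\in(0,1)$. Then there are $U_j\in\R$ and $V_j\in\R^d$ such that the log-concave functions
\[
h_j(x)=\frac{e^{U_j+\langle V_j,x\rangle}}{\sum_lp_le^{U_l+\langle V_l,x\rangle}}
\]
satisfy $\E h_j(G)=1$ and $\E[Gh_j(G)]=y_j$.
\end{theorem}

\paragraph{Examples of the cube index.} A space has cotype $s<\infty$ if $(\sum\|x_i\|^s)^{1/s}$ is bounded by a constant times $\E\|\sum\eps_ix_i\|$, where the $\eps_i$ are independent signs. By the Maurey--Pisier theorem \cite{MP}, $m(\B)<\infty$ if and only if $\B$ has finite cotype.
\begin{enumerate}
\item Always $m\le\dim\B$, with equality for $\ell_\infty^d$.
\item Hilbert spaces, $L^1$ and the trace class have cotype $2$ with an absolute constant (see \cite{TJ} for the last). Hence $\lambda\le C$ for them and for their subspaces.
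\item For $L^s$ with $1\le s<\infty$, the cotype inequality gives $\lambda\le Cs$.
\end{enumerate}

\section{The cube index and bounds on $\Delta_f$}\label{sec:main}

\begin{theorem}\label{main}
For every separable Banach space $\B\neq\{0\}$, every $n\ge1$ and every $K\ge2$,
\[
c\min\big\{1,\sqrt{\lambda/n}\big\}\le\rho_n(\B,K)\le CK^3\log(2K)\min\big\{1,\sqrt{\lambda/n}\big\}.
\]
The upper bound holds for all $K\ge1$. The lower bound holds already for bounded i.i.d.\ summands.
\end{theorem}

\begin{theorem}\label{coupling}
Assume \eqref{SG} and $\lambda<\infty$. For each $p\ge1$ there is a coupling of $S_n$ and $Z$ such that
\[
\|S_n-Z\|_p\le CK^3\sqrt{\frac{p+\lambda}{n}}\,\log\Big(e+\frac{n}{p+\lambda}\Big)\,w_p .
\]
In particular, $\Delta_f\le CK^3\sqrt{\lambda/n}\,\log(e+n/\lambda)\,w$ for every $1$-Lipschitz $f$.
\end{theorem}

The proofs have three parts. A sub-Gaussian vector plus Gaussian noise is shown to be conditionally Gaussian, with a bounded random covariance. The effect of the fluctuations of this covariance is bounded through the cube index, without using their operator norm. Finally, convexity makes the errors from different scales summable.

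\subsection{Reduction to finite dimensions}\label{sec:red}

Let $q$ be the least integer with $q\ge\max\{1,c_0^2K^2\}$, so that $q\le CK^2$. Choose $a_1,a_2,\ldots\in\B^*$ such that the $a_j(Z)$ form an orthonormal basis of the closure of $\{a(Z):a\in\B^*\}$ in $L^2$. Put $z_j=\E[a_j(Z)Z]$ and $T_dx=\sum_{j\le d}a_j(x)z_j$. By martingale convergence, $T_dZ\to Z$ in every $L^p(\B)$. Theorem~\ref{vH}, applied to the coordinates $a_j(X_i)$, gives
\[
\|(T_{d'}-T_d)X_i\|_p\le\sqrt q\,\|(T_{d'}-T_d)Z\|_p .
\]
So $T_dX_i$ converges in $L^p(\B)$. The limit is $X_i$, because $\E a(X_i-T_dX_i)^2=\E a(Z-T_dZ)^2\to0$ for every $a\in\B^*$.

Bounds on $\Delta_f$ for Lipschitz $f$ therefore pass to the limit. So do bounds on couplings, by tightness and lower semicontinuity. For the upper bounds, here and in Section~\ref{sec:kmt}, we may thus assume that $\B=\R^d$, $Z\sim N(0,\I)$ and $X_i\cx\sqrt qZ$. We allow $\|\cdot\|$ to be a seminorm, with cube index at most $m$. By independence,
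\begin{equation}\label{crude}
\Big\|\sum_{i\in J}X_i\Big\|_p\le\sqrt{q|J|}\,w_p\qquad\text{for every index set }J.
\end{equation}
This already gives $\rho_n\le1+\sqrt q$. From now on $\lambda<\infty$ and
\[
r=\max\{p,20\lambda\}.
\]
We often use that centered Gaussian vectors increase in convex order with their covariance matrices.

\subsection{Random matrices and the cube index}

The first lemma is a quantitative form of the Maurey--Pisier theorem. Its proof combines the random selection argument of \cite{AM,Ta95} with the blocking argument of James \cite{Ja}.

\begin{lemma}\label{cotype}
For every finite family of vectors, $(\sum_i\|x_i\|^r)^{1/r}\le9\,\E\|\sum_i\eps_ix_i\|$.
\end{lemma}

\begin{proof}
Normalize so that the expectation is at most $1$, and order the vectors by decreasing norm. Fix $k$ with $\eta=\|x_k\|>0$, and note that $\eta\le1$. For $a$ in the dual unit ball, Khintchine's inequality gives $\sum_{i\le k}|a(x_i)|\le\sqrt{2k}$. Let $\delta_i$ be independent Bernoulli variables with mean $k^{-1/2}$. By symmetrization and contraction,
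\[
\E\sup_a\sum_{i\le k}\delta_i|a(x_i)|\le\sqrt2+2\,\E\Big\|\sum_{i\le k}\eps_i\delta_ix_i\Big\|<4.
\]
Also $\sum\delta_i\ge\lfloor\sqrt k\rfloor$ with probability at least $1/2$. Hence there is $J\subset\{1,\dots,k\}$ with $|J|\ge\lfloor\sqrt k\rfloor$ such that every signed sum over a subset of $J$ has norm at most $8$.

Any $m+1$ vectors $y_j$ of norm at least $s$ have a signed sum of norm greater than $4s/3$. Indeed, otherwise $\|\sum t_jy_j\|\le\frac43s\max|t_j|$ for all $t$. If the maximum is $|t_1|$, say, then
\[
\Big\|\sum t_jy_j\Big\|\ge2\|t_1y_1\|-\Big\|t_1y_1-\sum_{j>1}t_jy_j\Big\|\ge\tfrac23s|t_1|.
\]
After rescaling, this contradicts the definition of $m$.

Apply this repeatedly to groups of $m+1$ vectors. If $|J|\ge(m+1)^h$, we obtain $(4/3)^h\eta\le8$. Since $\log(m+1)\le\lambda$, it follows that $|J|\le(8/\eta)^{4\lambda}$ and $k\le(8/\eta)^{10\lambda}$. Thus $\|x_k\|^r\le8^rk^{-2}$, and we sum over $k$.
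\end{proof}

The next lemma says that a random subspace which seldom meets any fixed direction carries little of the Gaussian norm. It is close in spirit to Pisier's factorization of operators from $C^*$-algebras into spaces of finite cotype \cite{Pi}. We give a direct proof.

\begin{lemma}\label{proj}
Let $\Pi$ be a random orthogonal projection, independent of $Z$, with $\E\Pi\preceq\delta\I$. Then $\|\Pi Z\|_p\le11\,\delta^{1/r}w_p$.
\end{lemma}

\begin{proof}
We may assume $0<\delta<1$. Let $(\Pi_i,Z_i)$ be independent copies of $(\Pi,Z)$, and set
\[
R_i=(1-\delta)(\I-\Pi_i)(\I-\E\Pi)^{-1},\qquad L_i=R_1\cdots R_i,\qquad B_i=L_{i-1}\Pi_i,
\]
with $L_0=\I$. Then $\E R_i=(1-\delta)\I$ and $R_iR_i^\top\preceq\I-\Pi_i$. Therefore
\[
B_iB_i^\top\preceq L_{i-1}L_{i-1}^\top-L_iL_i^\top ,
\]
so $\sum_{i\le N}B_iB_i^\top\preceq\I$ and $\|\sum_{i\le N}B_iZ_i\|_p\le w_p$. Since $r\ge p$, Minkowski's inequality, Lemma~\ref{cotype} and the symmetry of the $Z_i$ give
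\[
\Big(\sum_{i\le N}\|B_iZ_i\|_p^r\Big)^{1/r}\le\Big[\E\Big(\sum_{i\le N}\|B_iZ_i\|^r\Big)^{p/r}\Big]^{1/p}\le9w_p .
\]
Conditioning on $(\Pi_i,Z_i)$ shows that $\|B_iZ_i\|_p\ge(1-\delta)^{i-1}\|\Pi Z\|_p$. Let $N\to\infty$ and use $1-(1-\delta)^r\le r\delta$. This yields $\|\Pi Z\|_p\le9(r\delta)^{1/r}w_p$, and $9r^{1/r}\le11$.
\end{proof}

Functions of a symmetric matrix are defined by spectral calculus.

\begin{lemma}\label{matrix}
Let $H_i$ be finitely many independent centered symmetric matrices with $\|H_i\|_{\rm op}\le b_i$. They are independent of the Gaussian vectors below.
\begin{enumerate}
\item[(a)] If $H=\sum H_i$, $B^2\ge\sum b_i^2$ and $y\ge0$, then
\[
\big\|H\one\{|H|>yB\sqrt r\}\,Z\big\|_p\le CB\sqrt r\,(1+y)e^{-y^2/4}w_p .
\]
\item[(b)] If $\alpha_i\in\R^M$ are deterministic and $\zeta_1,\dots,\zeta_M$ are independent copies of $Z$, then
\[
\Big\|\sum_iH_i\sum_l\alpha_{il}\zeta_l\Big\|_p\le C\sqrt r\Big(\sum_ib_i^2|\alpha_i|^2\Big)^{1/2}w_p .
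\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Expand $e^{sH}$ into words in the $H_i$. A word in which some index occurs exactly once has mean zero. Bounding all other words by products of the $b_i$ gives
\[
\|\E e^{sH}\|_{\rm op}\le\prod_i\big(e^{|s|b_i}-|s|b_i\big)\le e^{s^2B^2}.
\]
Let $\Pi_u=\one\{|H|>Bu\}$. For $s\ge0$ we have $\Pi_u\preceq e^{-sBu}(e^{sH}+e^{-sH})$. Taking $s=u/(2B)$ gives $\E\Pi_u\preceq2e^{-u^2/4}\I$. By Lemma~\ref{proj}, $\|\Pi_uZ\|_p\le Ce^{-u^2/(4r)}w_p$. With $\theta=y\sqrt r$, the vector $H\Pi_\theta Z$ has the same law as
\[
|H|\Pi_\theta Z=B\theta\,\Pi_\theta Z+B\int_\theta^\infty\Pi_uZ\,du .
\]
The claim follows by the triangle inequality.

(b) Apply (a) with $y=0$ on $\R^d\oplus\R^{dM}$ to the matrices
\[
\begin{pmatrix}0&\alpha_i^\top\otimes H_i\\ \alpha_i\otimes H_i&0\end{pmatrix}
\]
and the seminorm $(x,x')\mapsto\|x\|$. This seminorm has the same cube index and the same $w_p$.
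\end{proof}

\subsection{A conditionally Gaussian representation}

We combine Theorem~\ref{HST} with the F\"ollmer martingale, which was used for central limit theorems in \cite{EMZ}.

\begin{lemma}\label{rep}
Let $X$ have covariance $\I$, with $X\cx\sqrt qZ$. There is a pair $(G,H)$, with $G\sim N(0,\I)$ and $H$ a symmetric random matrix, such that $\E H=0$, $-\I\preceq H\preceq q\I$ and
\[
X+\sqrt qZ\overset{d}{=}\sqrt qG+(\I+H)^{1/2}Z'.
\]
Here $Z$ is independent of $X$, and $Z'\sim N(0,\I)$ is independent of $(G,H)$.
\end{lemma}

\begin{proof}
We show that for every $Y\cx Z$ there is a pair $(G,A)$ with $G\sim N(0,\I)$, $0\preceq A\preceq\I$ and
\begin{equation}\label{cf}
\E e^{i\langle\theta,Y\rangle-|\theta|^2/2}=\E e^{i\langle\theta,G\rangle-\theta^\top A\theta/2}\qquad\text{for all }\theta\in\R^d.
\end{equation}
The laws of such pairs form a weakly compact set, so the property is preserved under weak limits of $Y$. Replace $Y$ by $1-\eps$ times its conditional expectation on a fine finite partition. We may then apply Theorem~\ref{HST}.

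Given $Y=y_j$, let $(\beta_s)_{0\le s\le1}$ have density $h_j(\beta_1)$ with respect to Wiener measure. Since $\sum p_jh_j=1$, the vector $G=\beta_1$ is unconditionally standard Gaussian.

Work given $Y=y_j$, and put $u_s(x)=\log\E h_j(x+\sqrt{1-s}\,Z)$. By Girsanov's theorem, $d\beta_s=\nabla u_s(\beta_s)\,ds+dW_s$ for a Brownian motion $W$. The martingale
\[
M_s=\E[\beta_1\mid\mathcal F_s]=\beta_s+(1-s)\nabla u_s(\beta_s)
\]
runs from $y_j$ to $G$. It satisfies $dM_s=\Gamma_s\,dW_s$, where
\[
\Gamma_s=\I+(1-s)\nabla^2u_s(\beta_s)=(1-s)^{-1}\mathrm{Cov}(\beta_1\mid\mathcal F_s).
\]
The second expression gives $\Gamma_s\succeq0$. The first gives $\Gamma_s\preceq\I$, since $u_s$ is concave by Pr\'ekopa's theorem. Set $A=\I-\int_0^1\Gamma_s^2\,ds$. The process $\exp\{i\langle\theta,M_s\rangle+\frac12\int_0^s|\Gamma_t\theta|^2dt\}$ is a bounded martingale. Equating its means at times $0$ and $1$ and averaging over $Y$ proves \eqref{cf}.

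Now take $Y=X/\sqrt q$ and $H=qA-\I$. Comparing covariances gives $\E H=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{coupling}}\label{sec:blocks}

As in the Lindeberg schemes of \cite{Bo,Zhai}, the summands already replaced by Gaussians provide smoothing for the later ones. Put $k_0=\lceil q^2r\rceil$. If $n\le k_0$, then \eqref{crude} suffices. Otherwise define, while $k_j<n$,
\[
k_{j+1}=\min\{n,\ k_j+\lfloor k_j/(2q)\rfloor\}.
\]
Except at the last step, $k_{j+1}\ge(1+1/(4q))k_j$. Consider the hybrids $Y_j=\sqrt{k_j}\,Z+\sum_{i>k_j}X_i$, with independent terms. The last one is $\sqrt nZ$. By \eqref{crude}, $\sum_iX_i$ and $Y_0$ can be coupled with $L^p$ error at most
\begin{equation}\label{start}
2\sqrt{qk_0}\,w_p\le Cq^{3/2}\sqrt r\,w_p .
\end{equation}

Fix a step, and write $k=k_j$, $b=k_{j+1}-k_j$ and $R=\sum_{i>k+b}X_i$. Apply Lemma~\ref{rep} independently to the $b$ summands of the block, and add. With $v=k+b-qb\ge k/2$, we get
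\begin{equation}\label{block}
Y_j\overset d=R+\bar G+(v\I+H)^{1/2}Z',\qquad Y_{j+1}\overset d=R+\bar G+\sqrt v\,Z'.
\end{equation}
Here $R$, $(\bar G,H)$ and $Z'$ are independent, and $\bar G\sim N(0,qb\,\I)$. The matrix $H\succeq-b\I$ is a sum of $b$ independent centered matrices of norm at most $q$. Since $q^2b\le qk$, Lemma~\ref{matrix}(a) applies with $B=\sqrt{qk}$.

For scalars $h\ge-v$ we have $|\sqrt{v+h}-\sqrt v|\le|h|/\sqrt v$. Hence the two vectors in \eqref{block} differ in $L^p$ by at most
\[
v^{-1/2}\|HZ'\|_p\le C\sqrt{qr}\,w_p .
\]
There are at most $1+Cq\log(n/k_0)$ steps. Gluing the couplings and dividing by $\sqrt n$ proves the theorem.\qed

\subsection{Proof of Theorem~\ref{main}: the upper bound}

Take $p=1$, so that $r=20\lambda$. Let $D$ be the least number such that
\[
\Big|\E f\Big(\sum_{i\in J}X_i\Big)-\E f\big(\sqrt{|J|}\,Z\big)\Big|\le Dw
\]
for all $J\subset\{1,\dots,n\}$ and all convex $1$-Lipschitz $f$. It is finite by \eqref{crude}. We estimate the left side for the full index set. The same argument applies to every subset.

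If $n\le k_0$, the bound \eqref{start} applies. Otherwise fix a step of Section~\ref{sec:blocks}, and put
\[
e_j=|\E f(Y_j)-\E f(Y_{j+1})|,\qquad\phi(u)=\E f(R+uZ).
\]
The function $\phi$ is convex and nondecreasing on $[0,\infty)$. For $y\ge0$, let $\tau=y\sqrt{qrk}$ and $H_0=H\one\{|H|\le\tau\}$. We treat the large and small eigenvalues of $H$ separately.

\emph{Large eigenvalues.} By Lemma~\ref{matrix}(a), replacing $H$ by $H_0$ in \eqref{block} changes $\E f(Y_j)$ by at most
\begin{equation}\label{large}
v^{-1/2}\,\E\|(H-H_0)Z'\|\le C\sqrt{qr}\,(1+y)e^{-y^2/4}w .
\end{equation}

\emph{Small eigenvalues.} We have $-\min\{\tau,b\}\I\preceq H_0\preceq\tau\I$. Condition on $(R,\bar G,H)$ and use the convexity of $f$. This shows that both $\E f(R+\bar G+(v\I+H_0)^{1/2}Z')$ and $\E f(Y_{j+1})$ lie in $[\phi(u_1),\phi(u_2)]$, where
\[
u_1^2=k+b-\min\{\tau,b\},\qquad u_2^2=k+b+\tau .
\]
The function $x\mapsto\E f(x+uZ)$ is convex and $1$-Lipschitz. By the definition of $D$, the number $\phi(u)$ is therefore within $Dw$ of $\E f(\sqrt{n-k-b+u^2}\,Z)$. Since $n-k-b+u_2^2\ge n$, we get
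\[
\phi(2u_2)-\phi(u_2)\le\Big(\frac{3u_2^2}{2\sqrt n}+2D\Big)w .
\]
Convexity of $\phi$ transfers this estimate to the short interval $[u_1,u_2]$. As $(u_2-u_1)/u_2\le2\tau/u_2^2$,
\begin{equation}\label{small}
\phi(u_2)-\phi(u_1)\le\frac{2\tau}{u_2^2}\big(\phi(2u_2)-\phi(u_2)\big)\le4\sqrt{qr}\,y\,\alpha\,w,
\qquad\alpha=\sqrt{\frac kn}+\frac D{\sqrt k}.
\end{equation}

\emph{Summation.} Choose $y=\alpha^{-1/2}$ if $\alpha\le1$, and $y=0$ otherwise. By \eqref{large} and \eqref{small},
\[
e_j\le C\sqrt{qr}\,\Big[(k_j/n)^{1/4}+\min\{1,D^2/k_j\}^{1/4}\Big]w .
\]
The $k_j$ grow geometrically with ratio at least $1+1/(4q)$. So the first terms in the bracket sum to at most $Cq$, and the second to at most $Cq(1+\log_+(D^2/k_0))$. Adding \eqref{start} and taking the supremum over $J$ and $f$ gives
\[
D\le Cq^{3/2}\sqrt r\,\Big(1+\log_+\frac D{q\sqrt r}\Big).
\]
Since $D$ is finite, this forces $D\le Cq^{3/2}\log(2q)\sqrt r$. Apply this to $x\mapsto\sqrt nf(x/\sqrt n)$, and combine it with $\rho_n\le1+\sqrt q$.\qed

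\subsection{Proof of Theorem~\ref{main}: the lower bound}

Let $k=\min\{m,\lfloor e^n\rfloor\}$ and $\beta^2=\frac14\log(ek)$. Then $\frac14\min\{\lambda,n\}\le\beta^2\le n$. Choose $x_1,\dots,x_k$ as in \eqref{cube}. By the Hahn--Banach theorem, their coordinate functionals extend to $a_1,\dots,a_k\in\B^*$ of norm at most $1$.

Let $\xi$ equal $\sqrt2$ with probability $1/3$ and $-1/\sqrt2$ with probability $2/3$. It has mean $0$, variance $1$ and third moment $1/\sqrt2$. By Hoeffding's lemma, $\E e^{t\xi}\le e^{9t^2/16}$. With independent copies $\xi_{ij}$ and independent standard normal $g_j$, put
\[
X_i=\sum_j\xi_{ij}x_j,\qquad Z=\sum_jg_jx_j .
\]
Both $(X_i)$ and $(-X_i)$ satisfy \eqref{SG} with $K=2$, and $w\le C\beta$.

For an absolute constant $L$ to be chosen, define
\[
F(t)=\frac1\beta\log\Big(Lk+\sum_je^{\beta t_j}\Big),\qquad\pi_j=\partial_jF,\qquad f(x)=F(a_1(x),\dots,a_k(x)).
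\]
The function $f$ is convex and $1$-Lipschitz, and
\[
\partial_j^3F=\beta^2\pi_j(1-\pi_j)(1-2\pi_j)\ge\beta^2(\pi_j-3\pi_j^2).
\]

The functional $\psi\mapsto\E\psi(\xi)-\E\psi(-\xi)$ is supported on four points and vanishes on quadratics. It is therefore a multiple of a third divided difference, and equals $\frac{\sqrt2}6\psi'''(u)$ for some $|u|\le\sqrt2$.

Change $-\xi_{ij}$ to $\xi_{ij}$ one entry at a time, row by row. Let $Y^{(i)}\in\R^k$ be the contribution of the other rows, divided by $\sqrt n$, while row $i$ is being changed. Row $i$ moves each coordinate by at most $\sqrt{2/n}$. Since $\beta\le\sqrt n$, this changes each $\pi_j$ by a factor between $e^{-3}$ and $e^3$. Therefore
\begin{equation}\label{low}
\E f(S_n)-\E f(-S_n)\ge\frac{\sqrt2\,\beta^2}{6\sqrt n}\,\min_i\,\E\sum_j\big(e^{-3}\pi_j-3e^6\pi_j^2\big)(Y^{(i)}).
\end{equation}

Fix $Y=Y^{(i)}$. First,
\[
\E\sum_j\pi_j(Y)^2\le\frac{e^{9\beta^2/4}}{L^2k}\le\frac e{L^2}.
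\]
Next, the average $\bar Y$ of the coordinates satisfies $\mathrm{Var}(\beta\bar Y)\le\beta^2/k\le1/4$. So with probability at least $3/4$ we have $\sum_je^{\beta Y_j}\ge ke^{\beta\bar Y}\ge k/e$. Hence $\E\sum_j\pi_j(Y)\ge3/(4(eL+1))$.

For a large absolute constant $L$, the right side of \eqref{low} is thus at least $c\beta^2/\sqrt n$. One of the two sequences $(X_i)$ and $(-X_i)$ then has $\Delta_f\ge c\beta w/\sqrt n$, as required.\qed

\section{Applications of Theorems~\ref{main} and~\ref{coupling}}\label{sec:app}

\subsection{Expected norms}

Taking $f=\|\cdot\|$ turns Talagrand's comparison into a two-sided, asymptotically exact statement about sums.

\begin{corollary}
Under \eqref{SG}, $\big|\E\|S_n\|/\E\|Z\|-1\big|\le CK^3\log(2K)\sqrt{\lambda/n}$.
\end{corollary}

For instance, the expected nuclear norm of a sum of random matrices satisfying \eqref{SG} is within a factor $1+O_K(n^{-1/2})$ of its Gaussian value, uniformly in the size of the matrices.

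\subsection{Borel functions}

On $\R^d$ the proofs hold for any seminorm, which may be chosen to suit $f$. Put $\omega_f(z;\delta)=\sup\{|f(y)-f(z)|:\|y-z\|\le\delta\}$.

\begin{corollary}\label{borel}
Assume \eqref{SG} in $\R^d$. For every bounded Borel function $f$, every nonzero seminorm and every $x\ge1$,
\[
\Delta_f\le\E\,\omega_f(Z;\delta)+2\|f\|_\infty e^{-x},\qquad
\delta=CK^3\log(en)\sqrt{\frac{x(x+\lambda)}n}\;\E\|Z\| .
\]
\end{corollary}

\begin{proof}
Use Theorem~\ref{coupling} with $p=x$, and $w_x\le C\sqrt x\,w$. By Markov's inequality, $\|S_n-Z\|\le\delta$ outside an event of probability at most $e^{-x}$.
\end{proof}

This is an oscillation bound of the kind in \cite{BR}, with no reference to $d$. If $f$ depends on $k$ linear forms, take the Euclidean norm of their standardized versions. Then $\E\|Z\|\le\sqrt k$ and $\lambda\le C$. Under \eqref{SG}, this gives the adaptation to intrinsic dimension sought in \cite{Ku}.

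\subsection{Neural networks of any depth}

Let $f$ be a feedforward network on $\R^d$ with $1$-Lipschitz activations, arbitrary biases and first-layer weight vectors $a_j$. For each first-layer unit $j$, let $\nu_j$ be the sum, over all paths from that unit to the output, of the absolute products of the weights. With $\Sigma=\mathrm{Cov}(Z)$, put $V=\sum_j\nu_j(a_j^\top\Sigma a_j)^{1/2}$.

\begin{corollary}
Under \eqref{SG}, $\Delta_f\le CK^3V\log(en)/\sqrt n$ for every depth, width and dimension. If $f$ is convex, then $\Delta_f\le CK^3\log(2K)V/\sqrt n$.
\end{corollary}

\begin{proof}
By induction on the layers, $f$ is $1$-Lipschitz for the seminorm $\|x\|=\sum_j\nu_j|\langle a_j,x\rangle|$. This is an $L^1$ seminorm, so $\lambda\le C$. Also $\E\|Z\|\le V$.
\end{proof}

The corresponding bounds in \cite{BK} concern a single hidden layer, under weaker moment assumptions.

\subsection{Heavier tails}

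The tail condition in \eqref{SG} cannot be replaced by a sub-Weibull condition of order $\alpha<2$, even for the Euclidean norm $|\cdot|$.

\begin{proposition}\label{tails}
Let $1\le\alpha<2$ and $n\ge1$. For some $d$ there are centered i.i.d.\ vectors $X_i\in\R^d$ with covariance $\I$, and a convex function $f$ that is $1$-Lipschitz for $|\cdot|$, such that
\[
(\E|\langle\theta,X_1\rangle|^p)^{1/p}\le2p^{1/\alpha}\quad\text{for all }|\theta|=1,\ p\ge1,
\qquad\text{and}\qquad\Delta_f\ge\tfrac12\E|Z| .
\]
\end{proposition}

\begin{proof}
Let $d$ be a large power of $2$, and let $k$ be the least even integer with $k\ge d^{\alpha/2}$. Evaluate a uniformly random polynomial of degree less than $k$ at all points of $\mathbb F_d$, and apply a nontrivial additive character. This gives a vector $X_1$ of $k$-wise independent signs that takes at most $d^k$ values. For $p\le k$ the moment bound follows from Khintchine's inequality for even exponents. For $p>k$ it follows from $|X_1|=\sqrt d\le p^{1/\alpha}$.

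Let $f(x)$ be the maximum of $\langle y,x\rangle/|y|$ over the nonzero values $y$ of $S_n$. Then $\E f(S_n)=\E|S_n|\ge\sqrt{d/2}$, whereas $\E f(Z)\le\sqrt{2kn\log d}=o(\sqrt d)$.
\end{proof}

\section{Strong approximation and spaces of finite cotype}\label{sec:kmt}

The same ingredients couple the whole path of partial sums.

\begin{theorem}\label{kmt}
Assume \eqref{SG} and $\lambda<\infty$. The sequence $X_1,\dots,X_n$ can be coupled with independent copies $Z_1,\dots,Z_n$ of $Z$ so that, for all $p\ge\log(en)$,
\[
\Big(\E\max_{k\le n}\Big\|\sum_{i\le k}(X_i-Z_i)\Big\|^p\Big)^{1/p}\le CK^3\log^{3/2}(en)\sqrt{p+\lambda}\;w_p .
\]
An infinite independent sequence satisfying \eqref{SG} can be coupled so that $\|\sum_{i\le n}(X_i-Z_i)\|=O(\log^{5/2}n)$ almost surely.
\end{theorem}

\begin{corollary}\label{dich}
For a separable Banach space $\B\ne\{0\}$ and $K\ge2$, the following are equivalent.
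\begin{enumerate}
\item[(i)] $\B$ has finite cotype.
\item[(ii)] $\rho_n(\B,K)\to0$.
\item[(iii)] $\rho_n(\B,K)=O(n^{-1/2})$.
\item[(iv)] There is $A<\infty$ such that, for every $n$, all vectors satisfying \eqref{SG} admit a coupling with $\E\max_{k\le n}\|\sum_{i\le k}(X_i-Z_i)\|\le A\log^{5/2}(en)\,\E\|Z\|$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{main} gives the equivalence of (i), (ii) and (iii). Theorem~\ref{kmt} with $p=\log(en)$ shows that (i) implies (iv), and (iv) clearly implies (ii).
\end{proof}

\subsection{Coupling two Gaussian walks}

The following lemma uses a dyadic scheme, in the form of a paraproduct decomposition.

\begin{lemma}\label{walk}
Let $M=2^h$, and let $(G_s,H_s)$, $s\le M$, be independent pairs as in Lemma~\ref{rep}. There are sequences $(\xi_s(0))_s$ and $(\xi_s(1))_s$ with the following properties. Given all the pairs, for each $t\in\{0,1\}$ the vectors $\xi_s(t)$ are independent with laws $N(0,(q+1)\I+tH_s)$. Moreover, for every $k\le M$,
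\[
\Big\|\sum_{s\le k}\big(\xi_s(1)-\xi_s(0)\big)\Big\|_p\le C\sqrt{qr(h+1)}\,w_p .
\]
\end{lemma}

\begin{proof}
On $(\R^d)^M$, let $\mathcal H=\mathrm{diag}(H_s)$ and $D_t=(q+1)\I+t\mathcal H$. Then $D_t\succeq q\I$ for $t\in[0,1]$. For $0\le\ell\le h$, let $P_\ell$ average over the dyadic intervals of indices of length $M2^{-\ell}$, and put $P_{-1}=0$. Define
\[
\mathcal N=\frac12\sum_{\ell=0}^h(P_\ell-P_{\ell-1})\,\mathcal H\,(P_\ell+P_{\ell-1}).
\]
Then $\mathcal N+\mathcal N^\top=\sum_\ell(P_\ell\mathcal HP_\ell-P_{\ell-1}\mathcal HP_{\ell-1})=\mathcal H$.

Take $\xi(0)\sim N(0,D_0)$ independent of the pairs, and solve $\dot\xi=\mathcal ND_t^{-1}\xi$. The conditional covariance $C_t$ of $\xi(t)$ satisfies
\[
\dot C_t=\mathcal ND_t^{-1}C_t+C_tD_t^{-1}\mathcal N^\top .
\]
The matrix $D_t$ solves this linear equation with the same initial value, so $C_t=D_t$. In particular, $D_t^{-1}\xi(t)$ is conditionally Gaussian with covariance at most $\I/q$. Integrating over $t$ gives
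\begin{equation}\label{flow}
\Big\|\sum_{s\le k}\big(\xi_s(1)-\xi_s(0)\big)\Big\|_p\le q^{-1/2}\Big\|\sum_{s\le k}(\mathcal N\zeta)_s\Big\|_p,
\end{equation}
where $\zeta=(\zeta_1,\dots,\zeta_M)$ is standard Gaussian and independent of $\mathcal H$.

Let $c_\ell=(P_\ell-P_{\ell-1})\one_{\{1,\dots,k\}}\in\R^M$. Then
\[
\sum_{s\le k}(\mathcal N\zeta)_s=\sum_{s\le M}H_s\eta_s,\qquad
\eta_s=\frac12\sum_\ell c_\ell(s)\big((P_\ell+P_{\ell-1})\zeta\big)_s=:\sum_l\alpha_{sl}\zeta_l .
\]
We have $|c_\ell(s)|\le1$. Also, $c_\ell$ vanishes outside the dyadic interval $J_\ell\ni k$ of length $\min\{M,2M2^{-\ell}\}$. The coefficient vector of $(P_\ell\zeta)_s$ has Euclidean length $(2^\ell/M)^{1/2}$. If $\ell(s)$ is the largest $\ell$ with $s\in J_\ell$, it follows that $|\alpha_s|\le4(2^{\ell(s)}/M)^{1/2}$. Consequently
\[
\sum_s|\alpha_s|^2\le16\sum_\ell|J_\ell|\,2^\ell/M\le32(h+1).
\]
Lemma~\ref{matrix}(b) and \eqref{flow} finish the proof.
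\end{proof}

\subsection{Proof of Theorem~\ref{kmt}}

We use the reduction of Section~\ref{sec:red}. Append Gaussian summands until the length is $2q\cdot2^N$, with $N\ge0$ minimal. Then $N\le\log_2n$.

For $0\le h\le N$, split the indices into $2^h$ consecutive intervals of equal length. In the $h$th hybrid sequence the entries are independent. The first $2q$ entries of each interval are standard Gaussian, and the others have the laws of the $X_i$. The $N$th hybrid is entirely Gaussian. By \eqref{crude}, passing from the original sequence to hybrid $0$ changes each partial sum by at most $Cqw_p$ in $L^p$.

We pass from hybrid $h$ to hybrid $h+1$ in $2q$ rounds. In one round, each of the $M=2^h$ intervals has one more entry made Gaussian, chosen among the first $2q$ entries of its second half. In interval $s$, let $\Lambda_s$ consist of that position and the first $2q$ positions of the interval. Let $(G_s,H_s)$ be the pair that Lemma~\ref{rep} gives for the entry being changed. With $\xi$ from Lemma~\ref{walk}, put
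\[
U_s=\sqrt qG_s+\xi_s(1),\qquad U_s'=\sqrt qG_s+\xi_s(0).
\]
The $U_s$ are independent. By Lemma~\ref{rep}, each has the law of the sum of the old entries in $\Lambda_s$. The $U_s'$ are independent $N(0,(2q+1)\I)$ vectors, which is the law of the sums of the new entries. Sample the old and new entries in each $\Lambda_s$ from their conditional laws given these sums. Take all other entries to be the same in both sequences, and independent of this construction.

The old and new partial sums at any time differ by $\sum_{s\le k}(U_s-U_s')$ for some $k$, plus two partial sums over a single set $\Lambda_s$. Each of these last two has $L^p$ norm at most $\sqrt{3q}\,w_p$. By Lemma~\ref{walk}, one round therefore costs at most $C\sqrt{qr(N+1)}\,w_p$ at each fixed time.

Glue the couplings of all $2qN$ rounds. The construction does not depend on $p$. At each fixed time, the total $L^p$ error is at most $Cq^{3/2}(N+1)^{3/2}\sqrt r\,w_p$. Taking the maximum over $n$ times costs a factor $n^{1/p}\le e$. This proves the first assertion.

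For an infinite sequence, use independent couplings on the blocks between consecutive terms of $n_j=2^{2^j}$, and take $p=\log(en_j)$ on the block ending at $n_j$. By Markov's inequality and the Borel--Cantelli lemma, the error on that block is almost surely $O(\log^{5/2}n_j)$. These bounds grow geometrically, and $\log n_j\le2\log n$ when $n>n_{j-1}$. The second assertion follows.\qed

\section{Discussion}\label{sec:disc}

For independent summands with a common covariance and sub-Gaussian projections, one geometric parameter determines the worst-case error of the central limit theorem over convex Lipschitz functions. That parameter is the size of the largest cube in the normed space. The dimension enters only as an upper bound on it, and finite cotype is the exact boundary for a uniform rate.

Several points remain open. We do not know whether the logarithm in Theorem~\ref{coupling} can be removed for non-convex functions, since the argument that removes it in Theorem~\ref{main} relies on convexity. The exponent $5/2$ in Theorem~\ref{kmt} exceeds the optimal one-dimensional exponent $1$, and we do not claim that it, or the dependence on $K$, is sharp. We have not treated unequal covariances. Finally, Proposition~\ref{tails} shows that under heavier tails the cube index alone cannot determine the rate.

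\end{document}
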